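# Online and Stochastic Learning with the Fewest Negative Flips per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is updated on a stream can become wrong on an example that it had right. This paper determines how often such a negative flip must happen to a single example. Our contributions are 1) to define a combinatorial parameter $k$ of a hypothesis class, its alternation depth, and prove that the least possible number of prediction changes per point is exactly $k$, which on realizable data means $\lfloor k/2\rfloor$ negative flips, 2) to show that the same $k$ is the answer for realizable stochastic learning, agnostic stochastic learning, and online learning whenever the class is online learnable, 3) to show that no finite bound is possible for halfplanes, while the exact bound for linear classifiers with margin $\mu$ is $\lfloor(1+\mu)/(2\mu)\rfloor$ changes, and 4) to give an algorithm that makes at most $8/\mu^2$ mistakes, stores no other examples, and changes each prediction $O(\mu^{-1}\log^2(2/\mu))$ times. The Perceptron can change one prediction $\Omega(\mu^{-2})$ times.

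## 1 Introduction

A sequential learner revises its classifier as data arrive. A revision may raise the average accuracy and still break predictions that were correct. Oiwa and Nakagawa (2014) showed experimentally that people penalize these negative flips more than ordinary errors, and they explained this by the endowment effect. They proposed a weighted loss and a gradient method for it. However, their regret bound assumes that no datum classified correctly in the past is misclassified later. It therefore leaves open how far the flips themselves can be prevented.

We ask this question for each example separately, because the cost falls on individuals:

- **Long-running services.** A user who checks the same item after every update sees every flip on that item. A small average flip rate promises this user nothing.
- **Annotation with a model in the loop.** An annotator may revisit any item, including one that the learner never stored. The guarantee has to hold for all items at once.

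Two general guarantees were known. Intersection-closed classes can be learned with no negative flips. Also, a point cannot change more often than the whole classifier does, so a mistake bound is a bound on changes.

We find the exact optimum for every class. We first identify one obstruction, a wide tree whose labels alternate with depth. Next, we prove that it is the only obstruction. Our learner changes a prediction only when a small committee of hypotheses unanimously objects to it, and label noise costs no additional change. Lastly, we turn to linear classifiers. At margin $\mu$ the optimum is about $1/(2\mu)$ changes per point, quadratically below the bound that follows from counting mistakes. Up to logarithmic factors, this is attainable together with the optimal order of mistakes.

### 1.1 Notations

The input space is $\mathcal X$ and the labels are $\pm1$. A hypothesis class is a nonempty set $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. We write $[N]=\{1,\dots,N\}$. For strings $u$ and $v$, $|u\wedge v|$ is the length of their longest common prefix. $B$ is the closed unit ball of the Hilbert space $\ell^2$, and $\Pi_K$ is the projection onto a closed convex set $K$.

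## 2 Sequential Learning

The learner starts from a given classifier $f_0:\mathcal X\to\{\pm1\}$. In round $t$ it does the following.

1. It receives $x_t$ and predicts $f_{t-1}(x_t)$.
2. It observes the label $y_t$.
3. It publishes a classifier $f_t$, which need not belong to $\mathcal H$.

Data are *realizable* if some target $h^*\in\mathcal H$ labels all of them correctly. Our lower bounds allow randomization and unlimited memory. Our algorithms are deterministic.

### 2.1 Online Learning

An *online learner* for $\mathcal H$ makes at most $M(T)=o(T)$ expected mistakes on every realizable sequence of length $T$. The online learners that we construct have a mistake bound independent of $T$.

### 2.2 Stochastic Learning

Here the examples are i.i.d. from a distribution $\mathcal D$, and $L(f)=\Pr_{\mathcal D}[f(x)\ne y]$. We take $\mathcal X$ countable in this setting to avoid questions of measurability.

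Fix $\delta\in(0,1/4]$. A *stochastic learner* with rate $\varepsilon(t)\to0$ satisfies, with probability at least $1-\delta$,
$$L(f_t)\le \inf_{h\in\mathcal H}L(h)+\varepsilon(t)\quad\text{for all }t. \tag{1}$$
A *realizable* learner satisfies (1) for every realizable $\mathcal D$. An *agnostic* learner satisfies it for every $\mathcal D$.

### 2.3 Classical Guarantees

We use Ramsey's theorem, the finite minimax theorem, and the following results.

**Theorem 1** (see Anthony and Bartlett 1999; Haussler and Welzl 1987).

(a) *Let $\mathcal H$ have VC dimension $d$, and let $\hat L$ be the error on $m\ge2$ i.i.d. examples. With probability at least $1-\delta$, every $h\in\mathcal H$ has $|L(h)-\hat L(h)|=O(\sqrt{(d+\log(1/\delta))/m})$, and every $h\in\mathcal H$ with $\hat L(h)=0$ has $L(h)=O((d\log m+\log(1/\delta))/m)$.*

(b) *For a finite set system of VC dimension at most $d\ge1$, a probability measure, and $\epsilon\le1/2$, there are $O((d/\epsilon)\log(1/\epsilon))$ elements that meet every set of measure at least $\epsilon$.*

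**Theorem 2** (Littlestone 1988; Novikoff 1962). *A class of Littlestone dimension $d$ has a deterministic learner with at most $d$ mistakes on realizable sequences. If $\|\mathbf x_t\|\le R$ and $y_t\langle\mathbf w^*,\mathbf x_t\rangle\ge\mu$ for all $t$, the Perceptron makes at most $R^2\|\mathbf w^*\|^2/\mu^2$ mistakes.*

## 3 Sequential Learning with a Change Budget

### 3.1 Changes and Negative Flips

Over the whole run, the number of *changes* at $x$ and the number of *negative flips* on $(x,y)$ are
$$C(x)=|\{t: f_{t-1}(x)\ne f_t(x)\}|,\qquad F(x,y)=|\{t: f_{t-1}(x)=y\ne f_t(x)\}|.$$
On realizable data we take $y=h^*(x)$. A learner has *change budget* $b$ if $C(x)\le b$ always holds for every $x\in\mathcal X$, whether or not $x$ occurs in the stream.

### 3.2 Alternation Depth

The *dissent* of a function $h$ from a classifier $f$ at $x$ is $s_f(h,x)=-f(x)h(x)$. For binary $h$, it is $+1$ exactly when $h(x)\neq f(x)$.

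**Definition 1.** Let $V$ be a set of functions and $U\subseteq\mathcal X$. A *$(k,N)$-tree for $(V,U,f)$ with margin $a>0$* consists of $h_v\in V$ and $x_v\in U$, indexed by $v\in[N]^{k-1}$, such that
$$(-1)^{|u\wedge v|}\,s_f(h_u,x_v)\ge a\quad\text{for all }u,v. \tag{2}$$
For binary classes we omit the margin, and (2) says that $h_u(x_v)\ne f(x_v)$ exactly when $|u\wedge v|$ is even.

The *alternation depth* $\mathrm{Alt}(\mathcal H,f_0)$ is the supremum of those $k\ge1$ for which $(\mathcal H,\mathcal X,f_0)$ has a $(k,N)$-tree for every $N$. It is $0$ if there is no such $k$.

For example, let $f_0\equiv-1$. A $(1,N)$-tree is one positively labeled point. In a $(2,N)$-tree, each hypothesis is a general rule with one exception. In a $(3,N)$-tree, each hypothesis has an exceptional block, which in turn has one exception.

Intersection-closed classes of finite VC dimension have depth at most $1$ for this $f_0$, because the intersections of a $(2,N)$-tree shatter $N-1$ points. Replacing $f_0$ changes the depth by at most one (Lemma 2).

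### 3.3 The Optimal Budget

The following is our main result.

**Theorem 3.** *Let $k=\mathrm{Alt}(\mathcal H,f_0)$. The least change budget of a stochastic learner for $\mathcal H$ is exactly $k$, in both the realizable and the agnostic case. If $\mathcal H$ has finite Littlestone dimension, the least change budget of an online learner is also exactly $k$. In both realizable settings, the least uniform bound on negative flips per example is exactly $\lfloor k/2\rfloor$. If $k=\infty$, no finite bounds exist.*

The upper bounds are Theorems 5 and 6 below. The lower bound holds in a stronger form, with the affected point fixed in advance.

**Theorem 4.** *Let $1\le k\le\mathrm{Alt}(\mathcal H,f_0)$ be finite. For every online or stochastic learner there are a finitely supported realizable $\mathcal D$ and an example $(x,y)$ in its support such that, on i.i.d. data from $\mathcal D$,*
$$\Pr\big[C(x)\ge k\text{ and }F(x,y)\ge\lfloor k/2\rfloor\big]\ge1/2.$$

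## 4 Unanimous Committee Update

Let $k=\mathrm{Alt}(\mathcal H,f_0)$ be finite. If $k=0$ then $\mathcal H=\{f_0\}$, so we assume $k\ge1$. Fix $N\ge2$ such that there is no $(k+1,N)$-tree. Then $\mathcal H$ has VC dimension less than $N^k$, since $N^k$ shattered points would give such a tree.

We replace $\mathcal H$ by its closure in the product topology. This preserves all restrictions to finite sets and, for countable $\mathcal X$, the value of $\inf_{\mathcal H}L$.

The key lemma shows that a unanimous vote of boundedly many hypotheses removes one level of the obstruction.

**Lemma 1.** *Let $V\subseteq\{\pm1\}^{\mathcal X}$ be nonempty and closed, and let $m\ge1$. Suppose that $(V,U,f)$ has no $(m+1,N)$-tree. Then there are $h_1,\dots,h_r\in V$, with $r=O(mN^{3m}\log N)$, such that $(V,W,-f)$ has no $(m,N)$-tree, where*
$$W=\{x\in U: h_i(x)\ne f(x)\text{ for all }i\}. \tag{3}$$

**Algorithm 1: Unanimous Committee Update (UCU)**

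- *State.* Keep a set $V\subseteq\mathcal H$, which only shrinks, and a partition of $\mathcal X$ into possibly empty cells. Each cell has a counter $c$. On that cell the published classifier is $f=(-1)^cf_0$.
- *Start.* Set $V=\mathcal H$, with the single cell $\mathcal X$ and $c=0$.
- *Split a cell $U$ with $c<k$.* Apply Lemma 1 with $m=k-c$. Make $W$ a new cell with counter $c+1$. The old cell continues as $U\setminus W$.

UCU maintains the following invariant:
$$\text{for each cell }U\text{ with counter }c,\quad (V,U,(-1)^cf_0)\text{ has no }(k+1-c,N)\text{-tree}. \tag{4}$$
A point changes only when its counter increases, so $C(x)\le k$. On a cell with counter $k$, (4) says that every member of $V$ agrees with the published classifier.

If the target stays in $V$, a $k$-th change is therefore a change to the correct label. Changes alternate between negative flips and corrections, so
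$$F(x,h^*(x))\le\lfloor k/2\rfloor. \tag{5}$$

### 4.1 Theoretical Analysis of UCU

It remains to schedule the splits so that UCU learns. All proofs are in the Appendix. In the stochastic setting we split every eligible cell whenever the sample size doubles.

**Theorem 5.** *There are a realizable and an agnostic stochastic learner with change budget $k$ and respective rates*
$$O\!\left((\log t)^{k-1}\frac{\log(t/\delta)}{t}\right)\qquad\text{and}\qquad O\!\left((\log t)^{k-1}\sqrt{\frac{\log(t/\delta)}{t}}\right).$$
*The constants depend only on $k$ and $N$. The realizable learner satisfies (5).*

Under noise, a unanimous vote of nearly optimal hypotheses can be far from optimal. We show that another combination of the same hypotheses is then at least as good as all of $\mathcal H$. The learner can move to that combination within its budget and stop.

In the online setting we split only the cell in which a mistake occurs.

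**Theorem 6.** *If $\mathcal H$ also has finite Littlestone dimension, there is a learner with a finite mistake bound and change budget $k$ that satisfies (5).*

These results give a dichotomy.

**Corollary 1.** *Let $\mathcal H$ have finite VC dimension, and consider realizable stochastic learners with rate $(\log t)^{O(1)}/t$. The optimal worst-case number of changes per point in $T$ rounds is bounded if the alternation depth is finite. Otherwise it is $\Theta(\log T/\log\log T)$.*

## 5 Linear Classifiers

### 5.1 Exact Budgets

Low dimension does not limit the number of flips.

**Theorem 7.** *Halfplanes, even on $\mathbb Q^2$, have infinite alternation depth for every $f_0$.*

A margin does limit it. For $\mu\in(0,1]$, call a sequence *$\mu$-separable* if $\mathbf x_t\in B$ and some $\mathbf w^*\in B$ has $y_t\langle\mathbf w^*,\mathbf x_t\rangle\ge\mu$ for all $t$. We count changes at all points of $B$, and negative flips on all examples with $y\langle\mathbf w^*,\mathbf x\rangle\ge\mu$.

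**Theorem 8.** *For every $f_0$, the least change budget of an online learner for $\mu$-separable sequences is exactly $\lfloor(1+\mu)/(2\mu)\rfloor$. The least uniform bound on negative flips is exactly $\lfloor(1+\mu)/(4\mu)\rfloor$. One learner with a finite mistake bound attains both.*

The Perceptron is quadratically worse. Take orthonormal $\mathbf e_0,\dots,\mathbf e_m$ with $m=\lfloor(\mu^{-2}-1)/9\rfloor$, and the positive examples
$$\mathbf x_1=(\mathbf e_0/2+\mathbf e_1)/\sqrt2,\qquad \mathbf x_i=((-1)^{i+1}\mathbf e_0+\mathbf e_i)/\sqrt2\quad(2\le i\le m).$$
The vector $\mu\mathbf e_0+3\mu\sum_{i\ge1}\mathbf e_i\in B$ gives all of them, and also $\mathbf e_0$, margin at least $\mu$. The Perceptron updates in every round, and its prediction on $\mathbf e_0$ alternates.

### 5.2 Smoothed Projection Algorithm

The mistake bound in Theorem 8 comes from Ramsey's theorem and is very large. We now obtain $O(1/\mu^2)$ mistakes with a nearly optimal budget.

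The weight vector is the mean projection of a Gaussian vector onto the set of feasible separators. Movement in a direction of large variance forces a large change in a bounded potential. The algorithm therefore raises the variance in the directions in which it has already moved a lot.

Set
$$J=\lceil\log_2(2/\mu)\rceil,\quad \sigma_j=2^j\mu,\quad \Lambda=1+2\sqrt{\ln(16/\mu^2)},\quad \tau=8J\Lambda^2.$$
The state consists of a closed convex set $K$, subspaces $\ell^2=E_0\supseteq E_1\supseteq\cdots$ with orthogonal projections $P_j$, and positive semidefinite operators $Q_0,Q_1,\dots$. It determines
$$\Sigma=\sum_{j\ge1}\sigma_j^2P_j,\qquad \mathbf w=\mathbb E\,\Pi_K(\mathbf g),\qquad \Psi=\mathbb E\,\psi_K(\mathbf g),$$
where $\mathbf g\sim\mathcal N(0,\Sigma)$ and $\psi_K(\mathbf g)=\max_{\mathbf u\in K}\{\langle\mathbf g,\mathbf u\rangle-\|\mathbf u\|^2/2\}$.

**Algorithm 2: Smoothed Projection**

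Start with $K=B$, $E_j=\{0\}$ for $j\ge1$, and all $Q_j=0$. After a mistake on $(\mathbf x,y)$, do the following.

1. *Cut.* Replace $K$ by $\{\mathbf u\in K:y\langle\mathbf u,\mathbf x\rangle\ge\mu\}$. The cost $\kappa$ of this step is the decrease of $\Psi$. Record the step.
2. *Widen*, as long as some $Q_j$ has an eigenvalue above $\tau$. Simultaneously for all such $j$, take this eigenvalue $\lambda$ and its unit eigenvector $\mathbf u$, subtract $\lambda\mathbf u\mathbf u^\top$ from $Q_j$, and replace $E_{j+1}$ by $E_{j+1}+\mathrm{span}(\mathbf u)$. The cost $\kappa$ of each such step is the increase of $\operatorname{tr}\Sigma$. Record the step before testing again.
3. *Publish.* Predict $\operatorname{sgn}\langle\mathbf w,\mathbf x'\rangle$ wherever $|\langle\mathbf w,\mathbf x'\rangle|\ge\mu/2$. Keep the previous prediction elsewhere.

To *record* a step, let $\Delta$ be the change of $\mathbf w$ in that step. For every $j$, put $\mathbf r_j=(P_j-P_{j+1})\Delta$, using the projections at the end of the step, and add $\mathbf r_j\mathbf r_j^\top/\kappa$ to $Q_j$.

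**Theorem 9.** *On every $\mu$-separable sequence, Algorithm 2 makes at most $8/\mu^2$ mistakes. Its weight vectors satisfy*
$$\sup_{\mathbf x\in B}\sum_t|\langle\mathbf w_t-\mathbf w_{t-1},\mathbf x\rangle|\le J\sqrt{2\tau+4}=O(\log^2(2/\mu)). \tag{6}$$
*Consequently, its change budget is $O(\mu^{-1}\log^2(2/\mu))$.*

Orthogonal projection onto the span of the mistaken examples maps $K$ into itself. By induction, all vectors in the algorithm therefore lie in that span. The algorithm stores at most $8/\mu^2$ examples and $\mathrm{poly}(1/\mu)$ real numbers, and it evaluates $f_t$ by scanning its past weight vectors. We treat the Gaussian means as exact and do not analyze their numerical approximation.

The reduction of Freund and Schapire (1999) extends the result to inseparable data. Suppose that some $\mathbf w^*\in B$ has $\sum_t\max(0,\mu-y_t\langle\mathbf w^*,\mathbf x_t\rangle)^2\le D^2$, with $D$ known. Feed the algorithm $(\mathbf x_t,\mathbf e_t)/\sqrt2$, where $\mathbf e_t$ is a fresh coordinate that $f_0$ ignores. The past weight vectors vanish on this coordinate, so it does not affect the prediction. Theorem 9 then holds with $\mu$ replaced by $\mu/\sqrt{2(1+D^2)}$.

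## 6 Related Work

Negative flips have been studied as backward compatibility (Bansal et al. 2019; Träuble et al. 2021), as positive-congruent training (Yan et al. 2021), and as forgetting events of single examples (Toneva et al. 2019). That work is mainly algorithmic and empirical. Monotone learning (Bousquet et al. 2022) constrains the expected risk. U-shaped learning (Baliga et al. 2008) and proper repair (Li 2026) concern changes of the entire hypothesis.

The closest results concern one change per point. The closure algorithm learns with one-sided error (Natarajan 1987), and Helmbold, Sloan, and Warmuth (1990) use it to learn nested differences. A $(2,N)$-tree is a star set centered at $-f_0$, a notion studied by Hanneke (2024). Dmitriev et al. (2025) analyze the online closure algorithm relative to a reference classifier. The realizable case $k=1$ of Theorem 3 is essentially contained in this line of work. To our knowledge, the characterization for general $k$, its agnostic form, and the margin bounds are new.

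Several ingredients have earlier sources. The pattern of a $(3,N)$-tree occurs in the memory lower bound of Chen, Papadimitriou, and Peng (2022). Lemma 1 applies a method from domination in digraphs, which combines the minimax theorem with $\epsilon$-nets (Alon et al. 2006; see also Harutyunyan et al. 2018). The relation between ladders and mistake bounds goes back to Shelah (see Alon et al. 2019).

Algorithm 2 builds on the Steiner point method for chasing convex bodies (Bubeck et al. 2020; Sellke 2020) and on Gaussian smoothing (Abernethy et al. 2014). Extracting heavy eigenvectors from a residual matrix comes from online PCA (Boutsidis et al. 2015). Those chasing results bound the length of the path, which must grow polynomially with the dimension. Our adaptive covariance instead bounds the variation of every linear functional, as in (6).

## 7 Conclusion and Open Problems

The alternation depth is the exact number of times that a learner must be prepared to change one prediction. The number is the same for online and stochastic learning, and noise in the stochastic setting does not increase it. For linear classifiers, a nearly optimal budget is compatible with the Perceptron's order of mistakes, without storing any correctly classified example.

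The first open problem is quantitative. UCU is not computationally efficient, and we do not know whether the factor $(\log t)^{k-1}$ in Theorem 5 is necessary at the optimal budget. The second is whether $O(1/\mu)$ changes and $O(1/\mu^2)$ mistakes can be achieved together.

## A Proofs of Theorems and Lemmas

We begin with three operations on trees. Each preserves the margin.

**Lemma 2.** *Let $N\ge2$.*

(a) *A $(k+1,N)$-tree contains a $(k,N)$-tree.*

(b) *Let $T_1,\dots,T_N$ be $(k,N)$-trees for $(V,U,-f)$ with margin $a$. Suppose that $s_f(h,x)\ge a$ whenever $h$ belongs to $T_i$, $x$ belongs to $T_j$, and $i\ne j$. Then together they form a $(k+1,N)$-tree for $(V,U,f)$.*

(c) *If the points of a $(k,2N)$-tree are colored with two colors, it contains a monochromatic $(k,N)$-tree.*

*Moreover, $\mathrm{Alt}(\mathcal H,f')\ge\mathrm{Alt}(\mathcal H,f)-1$ for all classifiers $f,f'$.*

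*Proof.* For (a), use the hypotheses $h_{u2}$ and the points $x_{v1}$. For (b), prefix the indices of $T_i$ by the symbol $i$. For (c), use induction on $k$: each of the $2N$ top branches contains a monochromatic subtree of width $N$, and $N$ of these have the same color.

For the last claim, apply (c) with the coloring $f(x)f'(x)$. If the color is $+1$, the subtree is a $(k,N)$-tree for $f'$. If it is $-1$ and $k\ge2$, fixing the first symbol gives a $(k-1,N)$-tree for $f'$. □

### A.1 The Lower Bound

Fix a $(k,N)$-tree for $f_0$ and positive numbers $p_0,\dots,p_{k-1}$ with sum $1$. Put
$$q_j=\sum_{i>j}p_i,\qquad y_j(u)=(-1)^{j+1}f_0(x_u).$$
The distribution $\mathcal D_v$ chooses a level $j$ with probability $p_j$, chooses $u$ uniformly subject to $|u\wedge v|=j$, and outputs $(x_u,y_j(u))$. By (2), $h_v$ realizes $\mathcal D_v$ with the margin of the tree.

**Lemma 3.** *Choose $v$ uniformly, and run any learner on $\mathcal D_v$. For all $t$, $j$ and $\eta>0$,*
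$$\Pr\big[L(f_t)\le\eta p_j\text{ and }f_t(x_v)\ne y_j(v)\big]\le\eta+tq_j+(t+1)/N.$$

*Proof.* Let $S$ be the set of indices that share their first $j$ symbols with $v$. Let $e$ be the fraction of $u\in S$ with $f_t(x_u)\ne y_j(u)$. The uniform distributions on $S$ and on $\{u:|u\wedge v|=j\}$ have total variation distance at most $1/N$. Hence the event in the lemma is contained in
$$A=\{e\le\eta+1/N\text{ and }f_t(x_v)\ne y_j(v)\}.$$

Modify the experiment so that, whenever a level at least $j$ is chosen, it outputs $(x_u,y_j(u))$ with $u$ uniform in $S$. This changes the joint law of $v$ and the first $t$ examples by at most $t(q_j+1/N)$ in total variation.

The modified data depend on $v$ only through $S$. Given $S$ and $f_t$, the index $v$ is therefore uniform in $S$, and $f_t(x_v)\ne y_j(v)$ has probability $e$. Thus $A$ has probability at most $\eta+1/N$ in the modified experiment. □

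*Proof of Theorem 4.* Put $\eta=1/(16k)$, $a_0=1/2$ and $T_{-1}=1$. For $j=0,\dots,k-1$, choose an integer $T_j\ge1/a_j$ such that
$$\varepsilon(T_j)\le\eta a_j\quad\text{(stochastic case)},\qquad \frac{M(T_j)}{T_j-T_{j-1}}\le\eta^2a_j\quad\text{(online case)},$$
and set $a_{j+1}=\eta/(2T_j)$. The $T_j$ increase, and $a_{j+1}\le a_j/2$.

Let $p_j=a_j$ for $1\le j\le k-1$, and let $p_0\ge a_0$ be the remaining mass. Then $T_jq_j\le\eta$. Take a $(k,N)$-tree with $N\ge(T_{k-1}+1)/\eta$, and choose $v$ uniformly.

In the stochastic case put $t_j=T_j$. In the online case, $\sum_{t<T_j}\mathbb E L(f_t)\le M(T_j)$. Hence some deterministic $t_j\in[T_{j-1},T_j)$ has $\mathbb E L(f_{t_j})\le\eta^2p_j$, and Markov's inequality gives $\Pr[L(f_{t_j})>\eta p_j]\le\eta$. In both cases, with probability at least $3/4$, we have $L(f_{t_j})\le\eta p_j$ for all $j$.

By Lemma 3, with probability at least $3/4-3k\eta>1/2$ we have $f_{t_j}(x_v)=y_j(v)$ for all $j$. Fix a $v$ for which the conditional probability is at least $1/2$. On this event the values
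$$f_0(x_v),\ f_{t_0}(x_v),\ \dots,\ f_{t_{k-1}}(x_v)$$
alternate and end at the correct label. This gives at least $k$ changes and $\lfloor k/2\rfloor$ negative flips. □

### A.2 The Committee

*Proof of Lemma 1.* First let $U$ be finite, and identify hypotheses that agree on $U$. Let $\mathcal T$ be the finite set of $(m,N)$-trees for $(V,U,-f)$. If it is empty, any committee works.

Say that $T$ *hits* $T'$ if $h(x)=f(x)$ for some hypothesis $h$ of $T$ and some point $x$ of $T'$. By Lemma 2(b), among any $T_1,\dots,T_N\in\mathcal T$, with repetitions allowed, some $T_i$ hits some $T_j$ with $i\ne j$. Apply this to $N$ independent draws from an arbitrary distribution on $\mathcal T$. By a union bound, one draw hits an independent draw with probability at least $N^{-2}$.

Thus, against every distribution on $\mathcal T$, some tree hits a mass of at least $N^{-2}$. By the minimax theorem, there is a distribution $p$ on $\mathcal T$ such that
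$$\Pr_{T\sim p}[T\text{ hits }T']\ge N^{-2}\quad\text{for every }T'\in\mathcal T.$$

Draw $T\sim p$, and let $h$ be uniform among its $N^{m-1}$ indexed hypotheses. Call $x$ *heavy* if $\Pr[h(x)=f(x)]\ge N^{-2m}$. Each $T'$ has at most $N^{m-1}$ points, so each $T'$ contains a heavy point.

The sets $\{h\in V:h(x)=f(x)\}$, for $x\in U$, form a system of VC dimension less than $N^m$. Indeed, if $N^m$ hypotheses were shattered, we could choose one point for each dissent pattern required by an $(m+1,N)$-tree.

Theorem 1(b) with $\epsilon=N^{-2m}$ now gives $r=O(mN^{3m}\log N)$ hypotheses such that at every heavy point one of them agrees with $f$. Then $W$ contains no heavy point, and hence no tree of $\mathcal T$. By repeating members, we may take $r$ to depend only on $m$ and $N$.

For general $U$ and each finite $U'\subseteq U$, the $r$-tuples that work on $U'$ form a nonempty closed subset of the compact space $V^r$. These subsets shrink as $U'$ grows, so they have a common element. This tuple works on $U$, because every tree is finite. □

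### A.3 Stochastic Learning

*Proof of Theorem 5.* A *sweep* splits, once each, all existing cells with counter less than $k$. A cell is determined by the earlier sweeps at which its counter increased. Hence sweep $j$ splits at most $\sum_{i<k}\binom{j-1}{i}\le j^{k-1}$ cells.

List the members of all committees of this sweep as $h_1,\dots,h_R$, where $1\le R\le rj^{k-1}$. Let $f'$ be the classifier after the sweep. Then
$$f'(x)\in\{h_1(x),\dots,h_R(x)\}\quad\text{for every }x. \tag{7}$$
If the cell of $x$ was split, this follows from (3). Otherwise its counter is $k$, and all of $V$ agrees with $f'(x)$ by (4).

*Realizable case.* At time $2^j$, for $j\ge1$, restrict $V$ to the hypotheses consistent with all data so far, and perform sweep $j$. Apply Theorem 1(a) with failure probability $\delta2^{-j}$. With probability at least $1-\delta$, for all $j$, every member of this $V$ has error $O((j+\log(1/\delta))/2^j)$. By (7), $L(f')\le\sum_iL(h_i)$, which gives the rate. The target stays in $V$, so (5) holds.

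*Agnostic case.* The function $L$ is continuous on the compact set $\mathcal H$. Let $h^*$ be a minimizer, and put $L^*=L(h^*)$.

Epoch $j\ge1$ consists of rounds $2^j+1,\dots,2^{j+1}$, divided into two halves. Put $\epsilon_j=c\sqrt{(j+\log(1/\delta))/2^j}$. For $c=c(k,N)$ large enough, Theorem 1(a) and Hoeffding's inequality show that the following event has probability at least $1-\delta$: in every epoch, the first half estimates $L$ within $\epsilon_j$ on all of $\mathcal H$, and the second half does so for the at most $rj^{k-1}$ classifiers selected before it.

Let $\hat L$ be the error on the first half, and put $m_j=\min_V\hat L$. Replace $V$ by the nonempty closed set $\{h\in V:\hat L(h)\le m_j+2\epsilon_j\}$. On the event above, induction gives
$$h^*\in V,\qquad |m_j-L^*|\le\epsilon_j,\qquad L(h)\le L^*+4\epsilon_j\ \text{ for all }h\in V.$$

Compute sweep $j$, but do not yet publish $f'$. By (7), at each $x$ we can delete one copy of $f'(x)$ from the list $h_1(x),\dots,h_R(x)$. Let $g_1(x),\dots,g_{R-1}(x)$ be the remaining values in sorted order. The number of errors is preserved on every labeled example, so
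$$L(f')+\sum_{i=1}^{R-1}L(g_i)=\sum_{i=1}^RL(h_i). \tag{8}$$

Now estimate each $L(g_i)$ on the second half.

- If some estimate is at most $m_j-2\epsilon_j$, publish that $g_i$ and never update again. Its error is at most $m_j-\epsilon_j\le L^*$.
- Otherwise publish $f'$. Every $g_i$ then has error at least $L^*-4\epsilon_j$, and (8) gives $L(f')\le L^*+8R\epsilon_j$.

This proves the rate. It remains to check the budget at a final move to $g_i$. At a point that has already changed $k$ times, all of $h_1,\dots,h_R$ agree with the published classifier, so $g_i$ does too. Every other point has at least one change left. This argument does not use the high-probability event, so the budget always holds. □

*Proof of Corollary 1.* Finite depth is covered by Theorem 5. Suppose that the depth is infinite and $\varepsilon(t)=O((\log t)^a/t)$ with $a\ge0$. In the proof of Theorem 4 we can take $T_0$ polynomial in $k$ and $T_{j+1}=O(k^2T_j\log^a(2kT_j))$. Thus $\log T_{k-1}=O(k\log k)$, which gives the lower bound.

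For the upper bound, fit a consistent hypothesis only at the times $t_1=8$ and $t_{j+1}=\lceil t_j\ln t_j\rceil$. There are $O(\log T/\log\log T)$ such times up to $T$. For fixed $\delta$, Theorem 1(a) gives the rate $O(\log^2t/t)$. □

### A.4 Online Learning

We treat two kinds of class together: binary classes of finite Littlestone dimension, and the real-valued functions $\langle\mathbf w,\cdot\rangle$ on $B$ with $\mathbf w\in B$.

Let $s=s_f$ with $f=\pm f_0$. A *ladder with gap $g>0$* is a sequence $(h_i,x_i)$ such that, for some $a$,
$$s(h_i,x_j)\ge a+g\ \text{ for }i<j,\qquad s(h_i,x_j)\le a\ \text{ for }i>j.$$

**Lemma 4.** *For both kinds of class and every $g>0$, ladders with gap $g$ have bounded length.*

*Proof.* Take a ladder of length $2^{n+1}-1$, with $n\ge1$. Consider predicting whether $s(h,x)>a+g/2$, where $h$ is an unknown hypothesis of odd index and $x$ has even index. Binary search forces $n$ mistakes on every deterministic learner.

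In the binary case, Theorem 2 bounds $n$ by the Littlestone dimension. In the linear case, run the Perceptron on $(-f(\mathbf x)\mathbf x,1)$. The target is $(\mathbf w,-a-g/2)$ with $|a+g/2|\le1$, and the margin is $g/2$. Hence $n\le16/g^2$. □

**Lemma 5.** *Let $\mathcal H$ be of either kind, and let $0<\mu_1<\mu$. Suppose that $(\mathcal H,\mathcal X,f_0)$ has no $(k+1,N)$-tree with margin $\mu_1$. Then there is a learner with change budget $k$ and a finite mistake bound on all sequences for which some $h^*\in\mathcal H$ has $y_th^*(x_t)\ge\mu$ for all $t$. It makes at most $\lfloor k/2\rfloor$ negative flips on every $(x,y)$ with $yh^*(x)\ge\mu$.*

*Proof.* Fix $\mu_2\in(\mu_1,\mu)$. We run UCU with invariant (4) for trees of margin $\mu_1$, and we choose the committees greedily.

After a mistake on $(x,y)$, restrict $V$ to those $h$ with $yh(x)\ge\mu$. The target remains in $V$. Let $U$ be the cell of $x$, let $c$ be its counter, and put $f=(-1)^cf_0$. On a cell with counter $k$, (4) gives $s_f(h^*,\cdot)<\mu_1$. Every example of margin $\mu$ in such a cell is therefore classified correctly. This shows that $c<k$, and it gives the bound on negative flips as in (5).

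To split $U$, start with $W=U$. While $(V,W,-f)$ has a $(k-c,N)$-tree with margin $\mu_1$, add the hypotheses of one such tree to the committee. Then keep in $W$ only those points at which all these hypotheses have $s_f\ge\mu_2$. When the loop ends, $W$ satisfies (4) with counter $c+1$.

*Committees have bounded size.* Let $T_1,T_2,\dots$ be the chosen trees. For $i<j$, the hypotheses of $T_i$ have $s_f\ge\mu_2$ on the points of $T_j$. Color the pair $i<j$ with an index pair $(u,v)$ such that hypothesis $u$ of $T_j$ has $s_f<\mu_1$ on point $v$ of $T_i$. Use the color $0$ if there is no such pair.

A monochromatic $N$-set of color $0$ would contradict (4), by Lemma 2(b). A monochromatic set of color $(u,v)$ gives a ladder with gap $\mu_2-\mu_1$. By Lemma 4 and Ramsey's theorem, the number of trees is bounded. Thus all committees have size at most some $r$ that does not depend on the data.

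*Each cell has boundedly many mistakes.* Let $x_1,x_2,\dots$ be the mistakes made in one cell. By the restriction of $V$, every member of the committee formed after $x_i$ has $s_f\ge\mu$ on $x_j$ for $j\le i$. For $j>i$, the point $x_j$ stayed in the cell, so some member of that committee has $s_f<\mu_2$ on it. Color $i<j$ with the position of such a member.

Take a monochromatic set, drop its last index, and reverse its order. This gives a ladder with gap $\mu-\mu_2$. Hence each cell has at most $n_0$ mistakes, where $n_0$ does not depend on the data.

Each mistake creates one cell with the next counter. The total number of mistakes is therefore at most $n_0+n_0^2+\dots+n_0^k$. □

*Proof of Theorem 6.* Apply Lemma 5 with $\mu=1$ and $\mu_1=1/2$. □

Theorems 4, 5 and 6 together prove Theorem 3.

### A.5 Depth of Linear Classifiers

*Proof of Theorem 7.* By Lemma 2, we may take $f_0\equiv-1$. By induction on $k$, we construct points $x_v=(a_v,b_v)$ and functions $\ell_u(a,b)=b+s_ua+c_u$ with $(-1)^{|u\wedge v|}\ell_u(x_v)>0$. For $k=1$, take the point $(0,1)$ and the function $b$.

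For the inductive step, let $\epsilon>0$ be rational. For $i\in[N]$, put
$$x_{iv}=(i+\epsilon a_v,\ i^2+2i\epsilon a_v-\epsilon^2b_v),$$
$$\ell_{iu}(a,b)=b-2ia+i^2-\epsilon s_u(a-i)-\epsilon^2c_u.$$
Then $\ell_{iu}(x_{iv})=-\epsilon^2\ell_u(x_v)$. For $j\ne i$, we have $\ell_{iu}(x_{jv})\to(j-i)^2>0$ as $\epsilon\to0$. A small enough $\epsilon$ therefore gives a $(k+1,N)$-tree. □

*Proof of Theorem 8.* Put $k=\lfloor(1+\mu)/(2\mu)\rfloor$. Then $1/(2k+1)<\mu\le1/(2k-1)$ and $\lfloor k/2\rfloor=\lfloor(1+\mu)/(4\mu)\rfloor$.

*Lower bound.* Take orthonormal vectors $\mathbf e_p$, indexed by the strings $p$ over $[2N]$ of length less than $k$. Put $\alpha_0=1/(2k-1)$ and $\alpha_j=2/(2k-1)$ for $j\ge1$. For $v\in[2N]^{k-1}$, define the unit vectors
$$\mathbf x_v=\sum_{j=0}^{k-1}\sqrt{\alpha_j}\,\mathbf e_{v_{1:j}},\qquad \mathbf w_v=\sum_{j=0}^{k-1}(-1)^j\sqrt{\alpha_j}\,\mathbf e_{v_{1:j}}.$$
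They satisfy $\langle\mathbf w_u,\mathbf x_v\rangle=(-1)^{|u\wedge v|}/(2k-1)$.

By Lemma 2(c), pass to a subtree of width $N$ on which $f_0$ is constant. If the constant is $+1$, negate all $\mathbf w_u$. This gives a $(k,N)$-tree for $f_0$ with margin $\mu$. Samples from $\mathcal D_v$ are then $\mu$-separable, so the proof of Theorem 4 applies unchanged.

*Upper bound.* Choose $\mu_1<\mu$ and $N$ with $\mu_1-2/N>1/(2k+1)$. By Lemma 5, it suffices to exclude a $(k+1,N)$-tree $(\mathbf w_v,\mathbf x_v)$ with margin $\mu_1$.

Suppose that one exists. Let $v$ be uniform, and put $\mathbf z_v=-f_0(\mathbf x_v)\mathbf x_v$. For $0\le j\le k$, define
$$\mathbf a_j=\mathbb E[\mathbf w_v\mid v_{1:j}],\qquad \mathbf b_j=\mathbb E[\mathbf z_v\mid v_{1:j}],\qquad \rho_j=\mathbb E\langle\mathbf a_j,\mathbf b_j\rangle,$$
and let all three be zero for $j=-1$.

The number $\rho_j$ is the mean of $\langle\mathbf w_u,\mathbf z_v\rangle$ over two independent uniform extensions $u,v$ of a uniform prefix of length $j$. They have $|u\wedge v|=j$ with probability at least $1-1/N$. Hence $(-1)^j\rho_j\ge\mu_1-2/N$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give
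$$(2k+1)(\mu_1-2/N)\le\sum_{j=0}^k|\rho_j-\rho_{j-1}|=\sum_{j=0}^k\big|\mathbb E\langle\mathbf a_j-\mathbf a_{j-1},\mathbf b_j-\mathbf b_{j-1}\rangle\big|\le\sqrt{\mathbb E\|\mathbf w_v\|^2\,\mathbb E\|\mathbf z_v\|^2}\le1.$$
This contradicts the choice of $\mu_1$ and $N$. □

## B Analysis of the Smoothed Projection Algorithm

The set $K$ always contains $\mathbf w^*$. The function $\psi_K$ is convex, and its gradient $\Pi_K$ is 1-Lipschitz.

Write $\mathbf g=\Sigma^{1/2}\zeta$, where $\zeta$ is standard Gaussian on the finite-dimensional range of $\Sigma$. For a continuously differentiable Lipschitz function $\phi$, Gaussian integration by parts gives
$$\Sigma^{1/2}\,\mathbb E\nabla\phi(\mathbf g)=\mathbb E[\zeta\,\phi(\mathbf g)]. \tag{9}$$

Two invariants show that widening is well defined.

First, the range of $Q_j$ lies in $E_j\cap E_{j+1}^\perp$. Both recording and the removal of an eigenvector preserve this property. Thus the subspaces remain nested, and each vector added to $E_{j+1}$ is orthogonal to it.

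Second, all eigenvalues of $Q_j$ are at most $\tau$ just before a step is recorded. Recording adds a positive semidefinite operator of rank at most one. By interlacing, at most one eigenvalue then exceeds $\tau$, and the next widening removes it.

**Lemma 6.** *Every widening, and every cut made while $\operatorname{tr}\Sigma\le1$, satisfies*
$$\kappa\ge\mu^2/8,\qquad \|\Delta\|^2\le2\kappa,\qquad \sigma_j\|P_j\Delta\|\le\Lambda\kappa\quad(j\ge0), \tag{10}$$
*with the projections taken at the end of the step. A widening increases $\Psi$ by at most $\kappa/2$.*

*Proof.* The first two inequalities imply $\mu\|\Delta\|\le4\kappa\le\Lambda\kappa$. So we need to prove the third only for $j\ge1$.

*Cut.* Let $K'$ be the new set, and put $\phi=\psi_K-\psi_{K'}$. Then $\kappa=\mathbb E\phi$ and $\Delta=-\mathbb E\nabla\phi$. Strong concavity of the objective defining $\psi_K$ gives
$$\phi(\mathbf g)\ge\tfrac12\|\Pi_K(\mathbf g)-\Pi_{K'}(\mathbf g)\|^2.$$
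By Jensen's inequality, $\|\Delta\|^2\le2\kappa$.

A mistake implies that $y\langle\mathbf w,\mathbf x\rangle<\mu/2$ before the cut. Afterwards $\mathbf w\in K'$, so this quantity is at least $\mu$. Hence $\|\Delta\|\ge\mu/2$ and $\kappa\ge\mu^2/8$.

We have $0\le\phi(\mathbf g)\le2\|\mathbf g\|+1/2$, and thus $(\mathbb E\phi^2)^{1/2}\le5/2$. Let $\xi$ be the component of $\zeta$ along a unit vector in the range of $\Sigma$, and put $b=\Lambda-1$. Using $\mathbb E(\xi-b)_+^2\le e^{-b^2/2}/2$ and the Cauchy–Schwarz inequality, we get
$$\mathbb E[\xi\phi]\le b\kappa+\mathbb E[(\xi-b)_+\phi]\le b\kappa+2e^{-b^2/4}=b\kappa+\mu^2/8\le\Lambda\kappa.$$
By (9), $\|\Sigma^{1/2}\Delta\|\le\Lambda\kappa$. The claim follows from $\Sigma\succeq\sigma_j^2P_j$.

*Widening.* Let $I$ be the set of levels $i\ge1$ at which $E_i$ receives a new vector $\mathbf u_i$. Then $\kappa=\sum_{i\in I}\sigma_i^2\ge4\mu^2$. The new Gaussian has the law of $\mathbf g+\sum_{i\in I}\sigma_i\xi_i\mathbf u_i$, with independent standard normal $\xi_i$. Since $\Pi_K$ is 1-Lipschitz, $\|\Delta\|^2\le\kappa$.

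Add these terms one at a time, in increasing order of $i$. Let $\Sigma_i$ be the covariance just before term $i$ is added, and let $\Delta_i$ be the resulting change of $\mathbf w$. Then $\|\Delta_i\|\le\sigma_i$. By convexity and smoothness,
$$\phi_i(\mathbf g)=\mathbb E_{\xi_i}\psi_K(\mathbf g+\sigma_i\xi_i\mathbf u_i)-\psi_K(\mathbf g)\in[0,\sigma_i^2/2].$$
Summing over $i$ proves the claim about $\Psi$. Moreover, $\Delta_i=\mathbb E\nabla\phi_i(\mathbf g)$ for $\mathbf g\sim\mathcal N(0,\Sigma_i)$, so (9) gives $\|\Sigma_i^{1/2}\Delta_i\|\le\sigma_i^2/2$.

Fix $j\ge1$. If $j\notin I$ or $j<i$, then $\Sigma_i\succeq\sigma_j^2P_j$, and so $\sigma_j\|P_j\Delta_i\|\le\sigma_i^2/2$. The remaining terms have $j\in I$ and $i\le j$. Together they contribute at most $\sigma_j\sum_{i\le j}\sigma_i\le2\sigma_j^2\le2\kappa$. Hence $\sigma_j\|P_j\Delta\|\le5\kappa/2\le\Lambda\kappa$. □

*Proof of Theorem 9.* We first show by induction over the steps that $\operatorname{tr}\Sigma\le1$. Suppose that this has held so far.

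The widenings so far have total cost $\operatorname{tr}\Sigma\le1$. The potential $\Psi$ starts at $0$, and it is always at least $-\|\mathbf w^*\|^2/2\ge-1/2$. Widenings have raised it by at most $1/2$. So the cuts have total cost at most $1$, and all steps have total cost at most $2$.

Let $G_j=\sum\mathbf r_j\mathbf r_j^\top/\kappa$, summed over the steps so far. By (10),
$$\operatorname{tr}G_j\le\sum\Lambda^2\kappa/\sigma_j^2\le2\Lambda^2/\sigma_j^2.$$
A cut does not change $\Sigma$, so suppose that the next step is a widening. Each vector added to $E_{j+1}$, up to and including this step, removes more than $\tau$ from the trace of $Q_j$. The total trace added to $Q_j$ before these removals is at most $\operatorname{tr}G_j$. The new subspaces therefore satisfy
$$\sigma_{j+1}^2\dim E_{j+1}\le4\sigma_j^2\operatorname{tr}G_j/\tau\le1/J.$$
For $j\ge J$ we have $\sigma_j\ge2$, so $E_j=\{0\}$. Summing over the other levels gives $\operatorname{tr}\Sigma\le1$ and completes the induction.

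Every step costs at least $\mu^2/8$. Hence there are at most $16/\mu^2$ steps, and at most $8/\mu^2$ of them are cuts. This proves termination of the loops and the mistake bound.

At the end, $G_j$ equals $Q_j$ plus all the removed terms $\lambda\mathbf u\mathbf u^\top$. The removed vectors are orthonormal and orthogonal to the range of $Q_j$. Each recording adds an operator of norm at most $\|\Delta\|^2/\kappa\le2$, so each removed eigenvalue is at most $\tau+2$. Therefore $\|G_j\|\le\tau+2$.

In every step, $\Delta=\sum_{j=0}^{J-1}\mathbf r_j$. For $\mathbf x\in B$, the Cauchy–Schwarz inequality now gives
$$\sum_{\text{steps}}|\langle\Delta,\mathbf x\rangle|\le\sum_{j=0}^{J-1}\Big(\sum_{\text{steps}}\kappa\Big)^{1/2}\langle\mathbf x,G_j\mathbf x\rangle^{1/2}\le J\sqrt{2\tau+4}.$$
This implies (6). Between two consecutive changes at $\mathbf x$, the score $\langle\mathbf w,\mathbf x\rangle$ moves by at least $\mu$. Hence $C(\mathbf x)\le1+J\sqrt{2\tau+4}/\mu$. □
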